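\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}

\title[Sensing matrices and strong convergence]{On the role of the sensing matrices in the strong convergence of forward-backward splitting for jointly sparse signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
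We study forward-backward splitting for the penalized least squares recovery of infinitely many vectors of a fixed finite length. Dexter, Tran and Webster proved strong convergence for the $\ell_{2,1}$ penalty and a sensing matrix common to all vectors. We show that a common matrix gives strong convergence for every \emph{absolute} penalty, that is, every closed convex penalty depending only on the moduli of the entries. This breaks down when the matrix varies from vector to vector: with the $\ell_{\infty,1}$ norm and $2\times3$ matrices, the iterates can converge only weakly, whatever the admissible step size. Strong convergence for all absolute penalties survives every perturbation $A^{(r)}\to A$ of a common matrix if and only if $A$ has full spark. For vectors of length one we obtain an exact test: some absolute penalty fails if and only if there are singular values $\sigma_n\downarrow0$ with $\sigma_{n+1}>\sigma_n^2$ and $\sum_n1/\log(\sigma_{n+1}/\sigma_n^2)<\infty$.
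\end{abstract}

\maketitle

\section{Introduction}

Many inverse problems ask for a family of signals whose large entries occur at the same locations. When the signals are arranged as the columns, or \emph{channels}, of a matrix, such a pattern is encouraged by penalizing the sum of the norms of the rows. The resulting convex program is commonly solved by forward-backward splitting. In infinite dimensions the general theory of this algorithm gives only weak convergence, so convergence in norm has to come from the structure of the problem.

We consider infinitely many signals in $\R^N$, indexed by $r\in\N$. Signal $r$ is observed through a matrix $A^{(r)}\in\R^{m\times N}$, which gives the data $u^{(r)}\in\R^m$. Write $x_j$ for the rows and $x^{(r)}$ for the columns of $x\in\R^{N\times\N}$, and set $(\cA x)^{(r)}=A^{(r)}x^{(r)}$. The signals are reconstructed by solving
\begin{equation}\label{eq:P}
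\min_{x\in\cH}\ \phi(x):=R(x)+\tfrac12\|\cA x-u\|^2,
\end{equation}
where $\cH$ is the Hilbert space of square summable $N\times\N$ matrices. The standard penalties are the mixed norms $\|x\|_{p,1}=\sum_{j=1}^N\|x_j\|_p$, notably with $p=2$ and with $p=\infty$ \cite{Tropp}. A common matrix $A^{(r)}=A$ gives the joint sparse model, and varying matrices give the block sparse model \cite{EM}.

Fornasier and Rauhut \cite{FR} proved strong convergence for $1\le p\le\infty$ and general bounded operators when there are \emph{finitely} many channels. Dexter, Tran and Webster \cite{DTW} proved it for \emph{infinitely} many channels, with $p=2$ and a common matrix, and anticipated an extension to the block sparse model. Their argument uses the Euclidean geometry of the rows, and the common matrix appears to be a convenience. This raises the question of how far the two hypotheses can be relaxed.

We show that the Euclidean row norm can be dropped, but that the common matrix then becomes essential. Call a convex penalty \emph{absolute} if it depends only on the moduli of the entries. Our results are as follows.
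\begin{itemize}
\item With a common matrix, the iterates converge strongly for every absolute penalty. It is enough that the positive singular values of the column submatrices of the $A^{(r)}$ be bounded away from zero (Theorem \ref{thm:pos}).
\item With varying matrices, strong convergence can fail for the $\ell_{\infty,1}$ norm, already for $m=2$ and $N=3$ (Theorem \ref{thm:tropp}). Thus \cite{FR} and \cite{DTW} have no common generalization.
\item If column submatrices in distinct channels have singular values $\sigma_n\downarrow0$ with
\begin{equation}\label{eq:test}
\sigma_{n+1}>\sigma_n^2\quad\text{for all }n,\qquad \sum_n\frac1{\log(\sigma_{n+1}/\sigma_n^2)}<\infty,
\end{equation}
then strong convergence fails for some absolute norm. For $N=1$ this condition is also necessary (Theorem \ref{thm:test}).
\item Strong convergence for all absolute penalties persists under every perturbation $A^{(r)}\to A$ exactly when $A$ has full spark (Corollary \ref{cor:spark}).
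\end{itemize}
The norms in the last two items are constructed for the purpose and are not $\ell_{p,1}$ norms. The extension anticipated in \cite{DTW} concerns $p=2$, and nothing here contradicts it.

\subsection{A motivating example: Perturbing a common matrix}
In the application to parameterized PDEs in \cite{DTW}, the channels are the coordinates of the solution in an orthonormal basis, and $A$ holds the values of $N$ polynomials at $m$ sample points. If different coordinates are sampled at slightly different points, then $A$ is replaced by nearby matrices $A^{(r)}$. One might expect this to be harmless as long as they are well conditioned. Consider, however,
\[
A^{(r)}=\begin{pmatrix}1&1+2^{-r^2}\end{pmatrix}\qquad\text{and}\qquad
\widetilde A^{(r)}=\begin{pmatrix}1&2^{-r^2}\end{pmatrix}.
\]
Both families are summable perturbations of a common matrix, and every member has condition number one. For the first family the algorithm converges strongly with every absolute penalty. For the second it does not. The difference is visible only in the column submatrices.

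\subsection{Related works}
Strong convergence for separable sparsity penalties was proved in \cite{DDD,CP}, and linear rates in \cite{BL,GRV}. In \cite{GRV} it is explained by the fact that the iterates stay in a finite-dimensional subspace. The same is true in the setting of \cite{DTW}, where all rows remain in the span of the rows of the data and of the initial guess. That reduction relies on the backward step being a rescaling of the rows, which it is not for general absolute penalties. Bruck's theorem on even functionals \cite{Bruck} does not apply either, since the data destroy the symmetry of $\phi$.

Weak but not strong convergence was exhibited for subgradient flows by Baillon \cite{Baillon}, for the proximal point method by G\"uler \cite{Guler}, and for alternating projections by Hundal \cite{Hundal}. Hundal's example is an instance of forward-backward splitting; see also \cite{BMR,CW}. Bauschke and Tung \cite{BTfista} have recently treated the accelerated method. We borrow the mechanism of the classical examples: a vector is turned toward ever new directions in small steps, each of which costs only the square of its angle. In those examples the convex function or cone is designed to do the turning. In Theorem \ref{thm:tropp} the penalty is a fixed standard norm, and the channels interact only through three row maxima.

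Theorem \ref{thm:pos} rests on a boundedness principle for products of relaxed projections onto affine subspaces, due to Aharoni, Duchet and Wajnryb \cite{ADW} and Meshulam \cite{Meshulam}. We need it with a constant that is uniform over a family of matrices, so we include a proof. Like the proof in \cite{BTmesh}, it proceeds by induction on the number of subspaces used.

\subsection{Organization}
Section \ref{sec:setting} introduces the algorithm and its basic estimates. Section \ref{sec:results} contains the convergence theorem and the counterexamples. Section \ref{sec:conclusion} lists what remains open.

\section{Forward-backward splitting with absolute penalties}\label{sec:setting}

Throughout, $\|\cdot\|$ denotes a Euclidean or Hilbert norm, or the induced operator norm, and $|x|$ is the entrywise modulus. An \emph{absolute penalty} is a proper, lower semicontinuous, convex function $R:\cH\to[0,\infty]$ with $R(x)=R(|x|)$. If it is also a norm on $\cH$, it is an \emph{absolute norm}. Any regularization parameter is absorbed in $R$.

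\begin{assumption}\label{ass}
The penalty $R$ is absolute, $u$ is square summable, the number $L:=\sup_r\|A^{(r)}\|$ is positive and finite, and $0<\tau<2/L^2$.
\end{assumption}

Given $x^0\in\cH$, the algorithm computes
\begin{equation}\label{eq:FB}
x^{k+1}=S_\tau(x^k):=\prox_{\tau R}\bigl(x^k-\tau\cA^*(\cA x^k-u)\bigr),
\end{equation}
where $\prox_{\tau R}(y)$ minimizes $\tau R(x)+\frac12\|x-y\|^2$. Under Assumption \ref{ass}, the map $S_\tau$ is nonexpansive and its fixed points are the solutions of \eqref{eq:P}. If a solution exists, then $x^k$ converges weakly to one \cite{CW}. We write $x^{k,(r)}$ for the columns of $x^k$, and set
\[
v=\cA^*u,\qquad \Delta^k=x^{k+1}-x^k,\qquad \gamma=\frac{2\tau}{2-\tau L^2}>\tau .
\]
The next two lemmas are standard.

\begin{lemma}\label{lem:shrink}
Under Assumption \ref{ass}, $|x|\le|y|$ implies $R(x)\le R(y)$, and $\prox_{\tau R}$ multiplies each entry of its argument by a number in $[0,1]$. Consequently,
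\begin{equation}\label{eq:speed}
\|x^{k,(r)}\|\le\|x^{0,(r)}\|+k\tau\|v^{(r)}\|\qquad\text{for all }k,r.
\end{equation}
\end{lemma}

\begin{proof}
As a function of one entry, $R$ is even and convex, hence nondecreasing in the modulus. Changing one entry at a time and using lower semicontinuity gives the first claim. If an entry of $\prox_{\tau R}(y)$ were outside the segment from $0$ to the corresponding entry of $y$, projecting it onto that segment would strictly decrease the objective. Finally, \eqref{eq:speed} follows because $\|I-\tau A^{(r)*}A^{(r)}\|\le1$.
\end{proof}

\begin{lemma}\label{lem:descent}
Under Assumption \ref{ass}, for all $z\in\cH$ and $k\ge0$,
\begin{align}
2\tau\bigl(\phi(x^{k+1})-\phi(z)\bigr)&\le\|x^k-z\|^2-\|x^{k+1}-z\|^2+\|\Delta^k\|^2,\label{eq:three}\\
\|\Delta^k\|^2&\le\gamma\bigl(\phi(x^k)-\phi(x^{k+1})\bigr).\label{eq:descent}
\end{align}
If $x^*$ is a solution and $f:=\phi-\phi(x^*)$, then
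\begin{equation}\label{eq:sum}
2\tau\sum_{k\ge1}f(x^k)\le\|x^0-x^*\|^2+\gamma f(x^0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi_2=\phi-R$ be the quadratic term. We have $-\Delta^k/\tau-\nabla\phi_2(x^k)\in\partial R(x^{k+1})$ and
\[
\phi_2(x^{k+1})-\phi_2(z)\le\langle\nabla\phi_2(x^k),x^{k+1}-z\rangle+\tfrac12L^2\|\Delta^k\|^2 .
\]
Adding the subgradient inequality gives \eqref{eq:three}, with the coefficient $\tau L^2-1<1$ in front of $\|\Delta^k\|^2$. Taking $z=x^k$ in this sharper form gives \eqref{eq:descent}. Summing \eqref{eq:three} with $z=x^*$ gives \eqref{eq:sum}.
\end{proof}

\section{Convergence and nonconvergence results}\label{sec:results}

For $J\subset[N]:=\{1,\dots,N\}$, let $A_J$ be the submatrix of $A$ with columns in $J$.

\begin{definition}
Let $\Sigma_r$ be the set of positive singular values of the matrices $A^{(r)}_J$, $\emptyset\ne J\subset[N]$, and let $\Sigma=\bigcup_r\Sigma_r$. We say that $\cA$ has the \emph{strong convergence property} if \eqref{eq:FB} converges strongly from every $x^0$, for all $R,u,\tau$ that satisfy Assumption \ref{ass} and for which \eqref{eq:P} has a solution.
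\end{definition}

The analysis has three parts:
\begin{enumerate}
\item If $\inf\Sigma>0$, each channel is bounded by its own data and initial value, and dominated convergence applies (Theorem \ref{thm:pos}).
\item If the solution is $0$, the total loss of norm is controlled by the distances from certain iterates to lower sublevel sets of $\phi$ (Lemma \ref{lem:loss}).
\item We construct problems in which these distances are square summable (Theorems \ref{thm:tropp} and \ref{thm:test}).
\end{enumerate}

\subsection{Strong convergence}

\begin{lemma}\label{lem:bounded}
Let $A\in\R^{m\times N}$ satisfy $\|A\|\le L$, and suppose that the positive singular values of all $A_J$ are at least $\sigma\in(0,L]$. Let $0<\tau<2/L^2$, $G=I-\tau A^*A$ and $b\perp\ker A$. If $y^{k+1}=D_k(Gy^k+b)$, where the $D_k$ are diagonal with entries in $[0,1]$, then
\[
\|y^k\|\le\|y^0\|+C\|b\|,\qquad C=C(N,\sigma,L,\tau).
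\]
\end{lemma}

\begin{proof}
By linearity and $\|D_kG\|\le1$, we may take $y^0=0$ and $\|b\|\le1$. The norm of an iterate is convex in each $D_k$ separately, so we may also assume that all entries of the $D_k$ are $0$ or $1$.

Call a finite composition $F$ of maps $y\mapsto D(Gy+b)$ a \emph{word}. Let $F_0$ be its linear part, and let $Z(F)$ be the set of coordinates erased by at least one of its matrices $D$. Put $\cN_Z=\{y\in\ker A:y_Z=0\}$. The matrix $G$, and each $D$ that erases only coordinates in $Z$, is a symmetric contraction fixing $\cN_Z$ pointwise. Hence these matrices preserve $\cN_Z^\perp$, which contains $b$.

We construct nondecreasing constants $\rho_d<1$ and $C_d$ such that every nonempty word with $|Z(F)|\le d$ satisfies
\[
\|F_0y\|\le\rho_d\|y\|\quad\text{for }y\perp\cN_{Z(F)},\qquad \|F(0)\|\le C_d .
\]
For $d=0$, take $\rho_0=\max\{|1-\tau\sigma^2|,|1-\tau L^2|\}$ and $C_0=1/(1-\rho_0)$.

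Let $Z=Z(F)$ have $d\ge1$ elements. Starting with the map applied first, cut $F$ into minimal subwords that erase all of $Z$, followed by a possibly empty remainder that erases fewer than $d$ coordinates. A minimal subword has the form $B(y)=D(GF'(y)+b)$, where $F'$ is a possibly empty word and $Z':=Z(F')\subsetneq Z$. Thus $\|B(0)\|\le C_{d-1}+1$. Moreover, $GF'_0$ is the identity on $\cN_{Z'}$, and maps $\cN_{Z'}^\perp$ into itself with norm at most $\rho_{d-1}$.

Decompose a unit vector $y\perp\cN_Z$ as $y'+y''$, with $y'\in\cN_{Z'}$ and $y''\perp\cN_{Z'}$. Let $J=[N]\setminus Z$. Since $\cN_Z\subset\cN_{Z'}$, we have $y'\perp\cN_Z$, that is, $y'_J\perp\ker A_J$. Also $A_Jy'_J=-A_Zy'_Z$. Hence $\sigma\|y'_J\|\le L\|y'_Z\|$, and so
\[
\|y'_J\|\le\kappa:=L/\sqrt{L^2+\sigma^2}<1 .
\]
As $y'$ vanishes on $Z'$ and $D$ erases $Z\setminus Z'$, we have $\|Dy'\|=\|y'_J\|$. With $s=\|y''\|$, it follows that
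\[
\|B_0y\|\le\min\Bigl\{\kappa+s,\ \sqrt{1-(1-\rho_{d-1}^2)s^2}\Bigr\}.
\]
The maximum of the right side over $s\in[0,1]$ is less than one. Let $\rho_d$ be the larger of this maximum and $\rho_{d-1}$. Summing a geometric series over the subwords, we may take $C_d=(C_{d-1}+1)/(1-\rho_d)+C_{d-1}$. The lemma follows with $C=C_N$.
\end{proof}

\begin{theorem}\label{thm:pos}
Let Assumption \ref{ass} hold and let $\sigma:=\inf\Sigma>0$, as is the case for a common matrix. Then \eqref{eq:P} has a solution, and for every $x^0\in\cH$ the iterates converge strongly to one. Moreover,
\begin{equation}\label{eq:dom}
\sup_k\|x^{k,(r)}\|\le\|x^{0,(r)}\|+C\|u^{(r)}\|\qquad\text{for all }r,
\end{equation}
where $C$ depends only on $N,\sigma,L,\tau$, and not on the penalty.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:shrink}, channel $r$ follows the recursion of Lemma \ref{lem:bounded} with $b=\tau A^{(r)*}u^{(r)}$. This proves \eqref{eq:dom}, so the iterates are bounded. By \eqref{eq:descent}, $\phi(x^k)$ is nonincreasing and $\sum_k\|\Delta^k\|^2<\infty$. Summing \eqref{eq:three} then shows $\lim_k\phi(x^k)\le\phi(z)$ for every $z$. Any weak cluster point is therefore a solution, and hence the whole sequence converges weakly. In particular, every entry converges. The right side of \eqref{eq:dom} is square summable in $r$, and dominated convergence finishes the proof.
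\end{proof}

\subsection{A lower bound for the norm of the iterates}

The next lemma allows us to prove nonconvergence without computing the trajectory.

\begin{lemma}\label{lem:loss}
Let Assumption \ref{ass} hold, with $R$ an absolute norm such that $R(x)\ge\langle v,x\rangle$ for all $x$. Then $0$ is the only solution, and $f=\phi-\phi(0)$ is given by
\[
f(x)=R(x)-\langle v,x\rangle+\tfrac12\|\cA x\|^2 .
\]
Let $E_1>E_2>\cdots>0$ be summable, with $\gamma E_1\le1$. Suppose that $\|x^0\|\le1$ and $f(x^0)\le E_1$. Let $k_i$ be the first index with $f(x^{k_i})\le E_i$, and put
\[
d_i=\dist\bigl(x^{k_i},\{f\le E_{i+1}/2\}\bigr).
\]
Then $\tau k_i\le2/E_i$ for all $i$, and for all $k$,
\begin{equation}\label{eq:loss}
1\ge\|x^k\|^2\ge\|x^0\|^2-6\sum_id_i^2-15\gamma\sum_iE_i .
\end{equation}
\end{lemma}

\begin{proof}
The formula for $f$ is immediate and shows $f\ge0$. If $f(x)=0$, then $\cA x=0$ and $R(x)=\langle u,\cA x\rangle=0$, so $x=0$. Nonexpansiveness gives $\|x^k\|\le1$. By \eqref{eq:sum}, $k_i$ is finite and $2\tau(k_i-1)E_i\le1+\gamma E_1\le2$. Since $\tau E_i\le1$, we obtain $\tau k_i\le2/E_i$.

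Let $f(z)\le E_{i+1}/2$. For $k_i<k<k_{i+1}$ we have $f(x^k)\le2(f(x^k)-f(z))$. Summing \eqref{eq:three}, using \eqref{eq:descent}, and minimizing over $z$ gives
\[
\tau\sum_{k_i\le k<k_{i+1}}f(x^k)\le\tau E_i+d_i^2+\gamma E_i\le d_i^2+2\gamma E_i .
\]
An index $k$ in none of these ranges has $f(x^k)=0$.

Next take $z=2x^{k+1}$ in \eqref{eq:three}. We have $f(2x)\le4f(x)$ and
\[
\|x^k-2x^{k+1}\|^2=2\|x^{k+1}\|^2+2\|\Delta^k\|^2-\|x^k\|^2 .
\]
Therefore $\|x^k\|^2-\|x^{k+1}\|^2\le6\tau f(x^{k+1})+3\|\Delta^k\|^2$. Summing over $k$ and using $\sum_k\|\Delta^k\|^2\le\gamma E_1$ proves \eqref{eq:loss}.
\end{proof}

\subsection{Weak convergence only, for the $\ell_{\infty,1}$ norm}

In the following construction, the norm of the iterate is held in a large group of \emph{storage} channels. \emph{Coupling} channels, which carry almost no norm, impose slowly tightening inequalities between two row maxima. These move the norm to a still larger storage group in the next row, and the three rows are used cyclically.

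\subsubsection*{Parameters}
For $n\in\N$ and $1\le i\le n^2$, set
\begin{gather*}
\delta_n=2^{-n^4},\qquad q_n=\delta_{n+1}/\delta_n,\qquad \epsilon_n=\delta_n^4,\qquad V_n=\delta_n^3q_n^{-8},\qquad W_n=\delta_n^3q_n^{-1},\\
E_{n,i}=\delta_n^7n^{-5i},\qquad c_{n,i}=n^4E_{n,i},\qquad \theta_{n,i}=i/n^2 .
\end{gather*}
Write $X\preceq Y$ if $X\le2^{o(n^3)}Y$ as $n\to\infty$, uniformly in all other variables, and $X\approx Y$ if $X\preceq Y\preceq X$. Abbreviate $q=q_n=2^{-(4+o(1))n^3}$ and $E=\delta_n^7$. For each fixed integer $s$,
\begin{equation}\label{eq:scales}
\begin{gathered}
\epsilon_{n+s}\approx\epsilon_nq^{4s},\qquad E_{n+s,i}\approx c_{n+s,i}\approx Eq^{7s},\\
V_{n+s}\,\epsilon_n\approx Eq^{3s-8},\qquad W_{n+s}\,\epsilon_n\approx Eq^{3s-1}.
\end{gathered}
\end{equation}
In lexicographic order, the $E_{n,i}$ are summable and eventually strictly decreasing. Fix $n_0$ with $\sum_{n\ge n_0}(V_n+n^2W_n)<1$, and let $j(n)\in\{1,2,3\}$ be congruent to $n$ modulo $3$.

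\subsubsection*{The problem}
Let $N=3$, $m=2$ and $R=\|\cdot\|_{\infty,1}$. Every channel $r$ has a \emph{primary row} $j_r$ and a \emph{weight} $w_r>0$. The first row of $A^{(r)}$ is the functional $y\mapsto\sqrt{w_r}\,y_{j_r}$, and $u^{(r)}=(\sqrt{w_r},0)$. There are three kinds of channels.
\begin{itemize}
\item For $n\ge n_0$, the storage group $\cS_n$ has $\epsilon_n^{-2}$ channels, each with primary row $j(n)$ and weight $V_n\epsilon_n^2$. The second row of $A^{(r)}$ is zero.
\item For $n\ge n_0$ and $1\le i\le n^2$, the coupling group $\cC_{n,i}$ has $\epsilon_n^{-1}$ channels, each with primary row $j(n)$ and weight $W_n\epsilon_n$. The second row of $A^{(r)}$ is $\sqrt{c_{n,i}\epsilon_n}\,\Lambda_{n,i}$, where
\[
\Lambda_{n,i}(y)=\theta_{n,i}\frac{y_{j(n)}}{\epsilon_n}-(1-\theta_{n,i})\frac{y_{j(n+1)}}{\epsilon_{n+1}} .
\]
\item There are three \emph{anchor} channels, one for each primary row. Their weights are chosen so that $\sum_{r:\,j_r=j}w_r=1$ for $j=1,2,3$. The second row of $A^{(r)}$ is zero.
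\end{itemize}
Then $\|u\|^2=3$ and $\|v^{(r)}\|=w_r$. Also $\|A^{(r)}\|\to0$, because $w_r\to0$ and $c_{n,i}\epsilon_n/\epsilon_{n+1}^2\approx\delta_n^3q^{-8}$. With $t_j=\|x_j\|_\infty$,
\[
R(x)-\langle v,x\rangle=\sum_rw_r\bigl(t_{j_r}-x^{(r)}_{j_r}\bigr)\ge0,
\]
so Lemma \ref{lem:loss} applies.

Let $\cH_0$ consist of the matrices in $\cH$ whose columns agree within each group, and whose storage and anchor columns vanish outside the primary row. The gradient step preserves $\cH_0$. So does $\prox_{\tau R}$, since it commutes with permutations of channels and keeps zero entries zero. On $\cH_0$,
\begin{equation}\label{eq:f}
f(x)=\sum_rw_r\bigl(t_{j_r}-x^{(r)}_{j_r}\bigr)+\frac12\sum_rw_r\bigl(x^{(r)}_{j_r}\bigr)^2+\frac12\sum_{n,i}c_{n,i}\Lambda_{n,i}(x^{(n,i)})^2,
\end{equation}
where $x^{(n,i)}$ is the common column of $\cC_{n,i}$. Every term is nonnegative.

The anchors, the groups $\cS_l$ with $l\le n+1$, and the groups $\cC_{l,i}$ with $l\le n$ are called \emph{active at stage $n$}. By \eqref{eq:scales} and the rapid decay of $\delta_l$,
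\begin{align}
\epsilon_n^2\cdot\#\{\text{active channels outside }\cS_n\cup\cS_{n+1}\}&\approx\epsilon_n^2\epsilon_{n-1}^{-2}\approx q^8,\label{eq:count}\\
\epsilon_n\cdot\sum\{w_r:r\text{ inactive},\ r\notin\cS_{n+2}\}&\approx\epsilon_n(V_{n+3}+W_{n+1})\approx Eq.\label{eq:weight}
\end{align}
Let $\bm e_n$ be the unit vector with entries $\epsilon_n$ in row $j(n)$ of the channels in $\cS_n$, and zeros elsewhere. Define the planar sectors
\[
K_{n,i}=\{a\bm e_n+b\bm e_{n+1}:\ a,b\ge0,\ a+b\le2,\ b\ge\theta_{n,i}(a+b)\}.
\]
The next two lemmas compare these sectors with the sublevel sets of $f$.

\begin{lemma}\label{lem:upper}
For all large $n$, all $i$, and every $p\in K_{n,i}$, there is $z\in\cH_0$, supported on the channels active at stage $n$, with $\|z-p\|\le n^{-2}$ and $f(z)\le E_{n,i}/2$.
\end{lemma}

\begin{proof}
Write $p=a\bm e_n+b\bm e_{n+1}$, and set $t_{j(n)}=a\epsilon_n$, $t_{j(n+1)}=b\epsilon_{n+1}$, $t_{j(n+2)}=0$. In every active channel $r$, put $t_{j_r}$ in the primary row. In each group $\cC_{n,i'}$ with $i'\le i$, also put
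\[
\epsilon_{n+1}\,a\,\theta_{n,i'}/(1-\theta_{n,i'})\le b\epsilon_{n+1}
\]
in row $j(n+1)$. If $\theta_{n,i'}=1$, then $a=0$, and we put $0$ instead. All other entries of $z$ are zero.

The row maxima of $z$ are the numbers $t_j\le2\epsilon_n$, and $z=p$ on $\cS_n\cup\cS_{n+1}$. Hence $\|z-p\|^2\preceq q^8$ by \eqref{eq:count}.

In the first sum of \eqref{eq:f}, the active channels and $\cS_{n+2}$ contribute nothing. The others contribute $\preceq Eq$ by \eqref{eq:weight}. The second sum is at most $4\epsilon_n^2=4E\delta_n\preceq Eq$. In the third sum, the groups of earlier stages contribute at most
\[
2\epsilon_n^2\sum_{l<n}\sum_{i'}c_{l,i'}\epsilon_l^{-2}\preceq Eq^{-7}q^8=Eq .
\]
The groups $\cC_{n,i'}$ with $i'\le i$, and those of later stages, contribute nothing. The remaining groups contribute at most $2\sum_{i'>i}c_{n,i'}\le4E_{n,i}/n$. Since $E\approx E_{n,i}$, the total is at most $E_{n,i}/2$ for large $n$.
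\end{proof}

\begin{lemma}\label{lem:lower}
For all large $n$ and all $i$, the following holds. Let $x\in\cH_0$ satisfy $\|x\|\le1$ and $f(x)\le E_{n,i}$. Suppose that $\|x^{(r)}\|\le2w_r/E_{n,i}$ for every channel inactive at stage $n$. Then $\dist(x,K_{n,i})\le3n^{-2}$.
\end{lemma}

\begin{proof}
Put $y_l=\langle x,\bm e_l\rangle$, $a=t_{j(n)}/\epsilon_n$ and $b=t_{j(n+1)}/\epsilon_{n+1}$. The group $\cS_l$ contributes $V_l(t_{j(l)}-\epsilon_ly_l)$ to the first sum in \eqref{eq:f}. Taking $l=n,n+1,n+2$ and using \eqref{eq:scales}, we find
\[
0\le a-y_n\preceq q^8,\qquad 0\le b-y_{n+1}\preceq q,\qquad t_{j(n+2)}\le\epsilon_{n+2}+\frac{E_{n,i}}{V_{n+2}}\preceq\epsilon_nq^2 .
\]
For large $n$, therefore, $a+b\le2$ and every entry of $x$ has modulus at most $2\epsilon_n$.

We now bound $x$ outside $\cS_n\cup\cS_{n+1}$. On the active channels its squared norm is $\preceq q^8$, by \eqref{eq:count}. On $\cS_{n+2}$ its norm is at most $2V_{n+2}\epsilon_{n+2}/E_{n,i}\approx q^6$. On each remaining channel, $\|x^{(r)}\|^2\le4\epsilon_n\cdot2w_r/E_{n,i}$, and by \eqref{eq:weight} these terms sum to $\preceq q$. Hence
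\[
\|x-a\bm e_n-b\bm e_{n+1}\|\preceq q^{1/2}.
\]

Let $\epsilon_na'$ and $\epsilon_{n+1}b'$ be the entries of $x^{(n,i)}$ in rows $j(n)$ and $j(n+1)$, and write $\theta=\theta_{n,i}$. Then $b'\le b$. The first and third sums in \eqref{eq:f} give
\[
0\le a-a'\le\frac{E_{n,i}}{W_n\epsilon_n}\approx q,\qquad |\theta a'-(1-\theta)b'|\le\sqrt2\,n^{-2}.
\]
Thus $\theta(a+b)-b\le2n^{-2}$ for large $n$. Transferring the amount $(\theta(a+b)-b)_+\le a$ from $a$ to $b$ produces a point of $K_{n,i}$, at a distance of at most $2\sqrt2\,n^{-2}$ from $a\bm e_n+b\bm e_{n+1}$.
\end{proof}

\begin{theorem}\label{thm:tropp}
There are matrices $A^{(r)}\in\R^{2\times3}$ with $\|A^{(r)}\|\to0$, and square summable data $u$, such that \eqref{eq:P} with $R=\|\cdot\|_{\infty,1}$ has the unique solution $0$ and the following holds. For every $\tau\in(0,2/L^2)$ there is a finitely supported $x^0$ for which
\[
x^k\rightharpoonup0,\qquad\text{but}\qquad\|x^k\|\ge\tfrac12\quad\text{for all }k.
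\]
\end{theorem}

\begin{proof}
We use the problem constructed above. Every point of $K_{n,i}$ is within $3n^{-2}$ of the next sector in lexicographic order. Indeed, for $i<n^2$ it suffices to transfer at most $2n^{-2}$ from $a$ to $b$. For $i=n^2$ the point is $b\bm e_{n+1}$, and we transfer $b/(n+1)^2$ from $\bm e_{n+1}$ to $\bm e_{n+2}$.

Take $n_1$ large, and let $x^0$ be the vector given by Lemma \ref{lem:upper} for $p=\frac9{10}\bm e_{n_1+1}\in K_{n_1,n_1^2}$. Then $\frac45\le\|x^0\|\le1$. Apply Lemma \ref{lem:loss} to the levels $E_{n,i}$, beginning with $(n,i)=(n_1,n_1^2)$.

A channel that is inactive at a stage $n\ge n_1$ vanishes in $x^0$. By \eqref{eq:speed} and the bound $\tau k_{n,i}\le2/E_{n,i}$, the iterate $x^{k_{n,i}}$ satisfies the hypotheses of Lemma \ref{lem:lower}. So it is within $3n^{-2}$ of $K_{n,i}$, and within $6n^{-2}$ of the next sector. Lemma \ref{lem:upper}, applied to that sector, gives $d_{n,i}\le7n^{-2}$. By \eqref{eq:loss},
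\[
\|x^k\|^2\ge\frac{16}{25}-294\sum_{n\ge n_1}n^{-2}-15\gamma\sum_{n\ge n_1}\sum_iE_{n,i}\ge\frac14
\]
if $n_1$ is large enough. The weak limit is the unique solution $0$.
\end{proof}

Since $S_\tau$ is nonexpansive, strong convergence also fails from every initial point at distance less than $1/2$ from this $x^0$.

\subsection{A series test and the full spark condition}

We now ask how small singular values must be distributed in order to defeat \emph{some} absolute penalty. Condition \eqref{eq:test} has a simple reading when $N=1$. A channel with singular value $\sigma$ cannot fill before time about $1/\sigma$, and must be nearly empty after time about $1/\sigma^2$. Successive channels must overlap in time, and a transfer of norm between them costs about the reciprocal of the overlap on a logarithmic scale.

We use the following \emph{thinning} of a sequence of positive numbers increasing strictly to infinity. From a selected term $s$, jump to the largest term in $(s,3s/2]$ if there is one (a jump of the first kind), and otherwise to the next term (a jump of the second kind). Denote the selected terms by $s_n$, and put $\omega_n=2s_n-s_{n+1}$. Then
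\begin{equation}\label{eq:thin}
s_{n+2}>\tfrac32s_n\ \text{ for all }n,\qquad\omega_n\ge\tfrac12s_n\ \text{ for jumps of the first kind}.
\end{equation}
In particular, the sum of $1/\omega_n$ over the jumps of the first kind is finite.

\begin{theorem}\label{thm:test}
Let $0<L<\infty$.
\begin{enumerate}
\item Suppose that there are distinct channels $r_n$ and numbers $\sigma_n\in\Sigma_{r_n}$ that decrease strictly to $0$ and satisfy \eqref{eq:test}. Then there are an absolute norm $R$ and square summable data $u$ such that $0$ is the unique solution of \eqref{eq:P} and, for every $\tau\in(0,2/L^2)$, some orbit of \eqref{eq:FB} satisfies $\|x^k\|\ge1/2$ for all $k$.
\item If $N=1$, then $\cA$ has the strong convergence property if and only if no such sequence exists.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (1)]
\emph{Step 1: a scalar problem.} Discard finitely many terms so that $\sigma_1<1$ and $\sigma_1^2\le L^2/2$. Thin the sequence $\log(1/\sigma_n)$ and relabel, so that $s_n=\log(1/\sigma_n)$ satisfies \eqref{eq:thin}. We still have $0<\omega_n<s_n$ and $\sum_n1/\omega_n<\infty$. Put
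\[
M_n=\lfloor\omega_n/12\rfloor,\qquad\lambda_n=s_n+s_{n+1}/2,
\]
and discard finitely many more terms so that $M_n\ge1$. Then $\sum_n1/M_n<\infty$, and
\begin{equation}\label{eq:win}
\lambda_n\ge s_{n+1}+M_n,\qquad 2s_n\ge\lambda_n+3M_n,\qquad\lambda_{n+1}\ge\lambda_n+3M_n .
\end{equation}
The last inequality holds because $\lambda_{n+1}-\lambda_n\ge(s_{n+2}-s_n)/2\ge s_n/4$.

Set $w_1=1$, $w_{n+1}=e^{-\lambda_n}$ and $\beta_n=w_n/\sigma_n$. Since $\beta_{n+1}\le e^{-M_n}$, both $\beta$ and $w$ are square summable. On $\ell_2$, define
\[
h_n(y)=\max_{0\le\theta\le1}e^{-\lambda_n-\theta M_n}\bigl(\theta y_n-(1-\theta)y_{n+1}\bigr)_+,\qquad
g(y)=\sum_nw_n|y_n|+\sup_nh_n(|y|).
\]
The function $g$ is a supremum of weighted $\ell_1$ seminorms, whose weights are nonnegative by the choice of $w_{n+1}$. It is finite and dominates $\sum_nw_n|y_n|$, so it is an absolute norm.

Consider the problem of minimizing $g(y)+\frac12\sum_n(\sigma_ny_n-\beta_n)^2$. Lemma \ref{lem:loss} applies to it, with $v=w$. Since $\tau\sigma_n^2\le1$, the iteration preserves nonnegativity, and for $y\ge0$,
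\[
f(y)=\sup_nh_n(y)+\tfrac12\sum_n\sigma_n^2y_n^2 .
\]

\emph{Step 2: distances to the sublevel sets.} Use the levels $E_{n,i}=e^{-\lambda_n-i}$, $0\le i\le2M_n$, in lexicographic order. By \eqref{eq:win}, they are strictly decreasing and summable. Let $n$ be large, $y\ge0$, $\|y\|\le1$ and $f(y)\le E_{n,i}$. Taking $\theta=1$ in $h_l$ gives
\begin{equation}\label{eq:old}
y_l\le e^{\lambda_l+M_l}E_{n,i},\qquad\text{hence}\qquad\sum_{l<n}y_l^2\le2e^{-4M_{n-1}-2i}.
\end{equation}

Suppose first that $i<2M_n$. Let $\rho=y_n+y_{n+1}\le2$. Obtain $z$ from $y$ by erasing the coordinates $l<n$ and transferring $\min\{y_n,3\rho/M_n\}$ from coordinate $n$ to coordinate $n+1$. Then $h_l(z)=0$ for $l<n$. Either $z_n=0$, in which case $h_n(z)=0$, or
\[
\theta z_n-(1-\theta)z_{n+1}=\theta'y_n-(1-\theta')y_{n+1},\qquad\theta'=\theta-3/M_n .
\]
This expression can be positive only if $\theta'>0$. In both cases, $h_n(z)\le e^{-3}h_n(y)\le e^{-2}E_{n,i+1}$. As $\|z\|^2\le2$, \eqref{eq:win} shows that each $h_l(z)$ with $l>n$, and the quadratic term, is at most $2e^{-M_n}E_{n,i+1}$. Hence
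\[
f(z)\le E_{n,i+1}/2,\qquad\|y-z\|^2\le2e^{-4M_{n-1}-2i}+72/M_n^2 .
\]

Suppose next that $i=2M_n$. Then $y_n\le e^{-M_n}$ by \eqref{eq:old}. Obtain $z$ by erasing the coordinates $l\le n$, so that $\|y-z\|^2\le2e^{-4M_{n-1}-2i}+e^{-2M_n}$. Every nonnegative $z$ in the unit ball that vanishes in these coordinates satisfies
\begin{equation}\label{eq:fresh}
f(z)\le\bigl(1/M_{n+1}+2e^{-3M_{n+1}}\bigr)E_{n+1,0}\le E_{n+1,0}/2,
\end{equation}
by \eqref{eq:win} and the bound $\theta e^{-\theta M}\le1/M$.

For every nonnegative orbit in the unit ball, it follows that $\sum_id_{n,i}^2=O(1/M_{n-1}+1/M_n)$, which is summable in $n$. Start at the $n_1$-th coordinate vector, with first level $E_{n_1,0}$, as \eqref{eq:fresh} permits. For $n_1$ large, \eqref{eq:loss} gives an orbit with $y^k\ge0$ and $\frac12\le\|y^k\|\le1$.

\emph{Step 3: embedding the scalar problem.} Choose $J_n\subset[N]$ and unit singular vectors with
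\[
A^{(r_n)}_{J_n}\zeta_n=\sigma_n\xi_n,\qquad\bigl(A^{(r_n)}_{J_n}\bigr)^*\xi_n=\sigma_n\zeta_n .
\]
Let $u^{(r_n)}=\beta_n\xi_n$, and let all other data vanish. Put $\Omega=\bigcup_nJ_n\times\{r_n\}$, and let $U:\ell_2\to\cH$ be the isometry that places $y_n\zeta_n$ on $J_n\times\{r_n\}$. Define the absolute norm
\[
R(x)=g\Bigl(\bigl(\|x^{(r_n)}_{J_n}\|\bigr)_n\Bigr)+L(L+\|u\|)\,\|x_{\Omega^c}\| .
\]

Let $y\ge0$ with $\|y\|\le1$, and let $y'\ge0$ be its scalar gradient step. The gradient step from $Uy$ equals $Uy'$ on $\Omega$. Outside $\Omega$ it has norm at most $\tau L(L+\|u\|)$, so that part is annihilated by the proximal map. On $\Omega$, the penalty depends only on the block norms. For given block norms, the distance to $Uy'$ is least when the blocks point along the $\zeta_n$. Therefore $S_\tau(Uy)=U\prox_{\tau g}(y')$.

Thus $Uy^k$ is an orbit of \eqref{eq:FB}, and $0$ is a fixed point. The latter means $v\in\partial R(0)$, so $0$ is the unique solution by Lemma \ref{lem:loss}.
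\end{proof}

\begin{proof}[Proof of (2)]
One direction is part (1). For the other, suppose that $x^k$ converges weakly, but not strongly, to a solution $x^*$. Then $\|x^k-x^*\|$ decreases to some $\ell>0$. Put $a_r=\|A^{(r)}\|$, so that $\Sigma=\{a_r\}\setminus\{0\}$, and let $f=\phi-\phi(x^*)$. After one iteration we may assume $f(x^0)<\infty$. By Lemma \ref{lem:descent}, the sequence $f(x^k)$ is nonincreasing and summable. Hence
\begin{equation}\label{eq:rates}
kf(x^k)\to0,\qquad\sum_kk\|\Delta^k\|^2\le\gamma\sum_kk\bigl(f(x^k)-f(x^{k+1})\bigr)<\infty .
\end{equation}

We first locate the error $x^k-x^*$. Optimality of $x^*$ gives $f(x)\ge\frac12\|\cA(x-x^*)\|^2$. So the squared error on the channels with $a_r\ge k^{-1/2}$ is at most $2kf(x^k)\to0$. On a channel with $a_r\le2/k$, \eqref{eq:speed} bounds the error by
\[
|x^{0,(r)}|+2\tau\|u^{(r)}\|+|x^{*,(r)}| .
\]
By dominated convergence, the total error on these channels also tends to zero. The error therefore concentrates on
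\[
I_k=\{r:\ 2/k<a_r<k^{-1/2}\}.
\]
In particular, $I_k\ne\emptyset$ for large $k$, and
\begin{equation}\label{eq:far}
\|x^{k'}-x^k\|\ge\ell\qquad\text{whenever $k,k'$ are large and }I_k\cap I_{k'}=\emptyset .
\end{equation}

There are thus infinitely many positive integers $s$ for which $\Sigma$ meets $(e^{-s-1},e^{-s}]$. Thin them to a sequence $s_n$, and choose $\sigma_n\in\Sigma\cap(e^{-s_n-1},e^{-s_n}]$. These numbers decrease strictly to zero, belong to distinct channels, and satisfy $\log(\sigma_{n+1}/\sigma_n^2)\ge\omega_n-1$. By \eqref{eq:thin}, only the jumps of the second kind remain to be controlled.

For such a jump, $\Sigma$ misses $(e^{-s_{n+1}},e^{-s_n-1}]$. Put
\[
k=\lceil e^{s_{n+1}}\rceil,\qquad k'=\max\{k,\lceil e^{2s_n+2}\rceil\}.
\]
Then $a_r>e^{-s_n-1}$ on $I_k$, and $a_r<e^{-s_n-1}$ on $I_{k'}$. For large $n$, \eqref{eq:far} forces $k'>k$, and the Cauchy--Schwarz inequality gives
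\[
\ell^2\le\Bigl(\sum_{l=k}^{k'-1}\frac1l\Bigr)\eta_n\le(\omega_n+3)\,\eta_n,\qquad\eta_n:=\sum_{l=k}^{k'-1}l\|\Delta^l\|^2 .
\]
An index $l$ occurs in $\eta_n$ only if $s_n\le\log l\le2s_n+2$. By \eqref{eq:thin}, this happens for a bounded number of $n$, so $\sum_n\eta_n<\infty$ by \eqref{eq:rates}. Hence $\omega_n\to\infty$ and, after finitely many terms are discarded, $\omega_n>1$ and $\sum_n1/(\omega_n-1)<\infty$. This proves \eqref{eq:test}.
\end{proof}

\begin{example}
Let $m=N=1$ and $A^{(r)}=a_r=\exp(-2^r-r^\alpha)$, with $\alpha>0$. Since $a_{r+2}<a_r^2$ for large $r$, a sequence satisfying \eqref{eq:test} must eventually consist of consecutive terms. Also $\log(a_{r+1}/a_r^2)\sim r^\alpha$. So $\cA$ has the strong convergence property exactly when $\alpha\le1$. In particular, the hypothesis $\inf\Sigma>0$ of Theorem \ref{thm:pos} is not necessary.
\end{example}

Recall that $A\in\R^{m\times N}$ has \emph{full spark} if any $\min\{m,N\}$ of its columns are linearly independent.

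\begin{corollary}\label{cor:spark}
Let $A\in\R^{m\times N}$. If $A$ has full spark, then $\cA$ has the strong convergence property whenever $A^{(r)}\to A$. If $A$ does not have full spark, then for every $\varepsilon>0$ there are matrices with $\sum_r\|A^{(r)}-A\|<\varepsilon$ for which the conclusion of Theorem \ref{thm:test}(1) holds.
\end{corollary}

\begin{proof}
If $A$ has full spark, all $\min\{m,|J|\}$ singular values of each $A_J$ are positive. By continuity, those of $A_J^{(r)}$ are bounded away from zero for large $r$. The other channels contribute finitely many elements to $\Sigma$, so Theorem \ref{thm:pos} applies.

Otherwise, some $A_J$ with $|J|=\min\{m,N\}$ has rank less than $|J|$. Choose unit vectors $\zeta\in\ker A_J$, extended by zero, and $\xi\in\ker A_J^*$. Set
\[
A^{(r)}=A+\sigma_r\,\xi\zeta^\top,\qquad\sigma_r=\varepsilon2^{-r^2}.
\]
Then $\sigma_r$ is a singular value of $A^{(r)}_J$, and $\log(\sigma_{r+1}/\sigma_r^2)\sim r^2\log2$. So \eqref{eq:test} holds after finitely many terms are discarded.
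\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The strong convergence theorem of \cite{DTW} extends from the $\ell_{2,1}$ norm to every absolute penalty, because a common sensing matrix bounds each channel by its own data and initial value. This extension does not carry over to the block sparse model. It fails for the $\ell_{\infty,1}$ norm with three unknowns and two measurements per channel. For suitable absolute norms, it fails under arbitrarily small perturbations of any matrix that lacks full spark.

Two questions are not settled here. We do not know whether two rows suffice in Theorem \ref{thm:tropp}; our construction uses the third row so that a storage group can wait in a row whose maximum is negligible. Also, for $N\ge2$, Theorems \ref{thm:pos} and \ref{thm:test} leave undecided those families with $\inf\Sigma=0$ whose small singular values are too sparse to satisfy \eqref{eq:test}.

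\end{document}
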